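# High-dimensional general linear hypothesis tests under non-Gaussian errors: when is spectral shrinkage optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study general linear hypotheses in a multivariate regression whose errors are an unknown linear mixture of independent, non-Gaussian components, with dimension proportional to sample size. In fixed dimension, non-Gaussianity can be used to gain power. We show that in high dimension this possibility undergoes a phase transition. The components are symmetric, have four moments and contain Gaussian noise. Above a critical noise level, for every well-conditioned covariance matrix and all but a vanishing fraction of its square roots, the local power envelope of all rotation-invariant tests does not depend on the error law. The envelope is explicit, and spectral shrinkage tests approach it. Below the same level, it is strictly exceeded already for identity covariance. The critical level is characterized by a relative entropy and is bounded explicitly at every aspect ratio.

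## 1 Introduction

Let the $p\times N$ data matrix follow the model
$$
Y=BX+\Sigma_p^{1/2}OZ. \tag{1.1}
$$
Here $X$ is a known $k\times N$ design, $Z$ has i.i.d. standardized entries, $\Sigma_p^{1/2}$ is the symmetric root of the error covariance, and $O$ is an unknown orthogonal matrix. As $O$ varies, $\Sigma_p^{1/2}O$ runs through all square roots of $\Sigma_p$. The problem is to test $H_0\colon BC=0$ for a given $k\times q$ matrix $C$ of rank $q$. We write $n=N-k$ and let $p/n\to\gamma\in(0,\infty)$.

The classical tests invert the residual covariance matrix $\widehat\Sigma_p$. They lose power as $\gamma$ approaches one and are undefined beyond it. Li, Aue and Paul (2020) replaced the inverse by a function $f(\widehat\Sigma_p)$ and based their tests on
$$
M(f)=n^{-1}Q_n^TY^Tf(\widehat\Sigma_p)YQ_n,\qquad Q_n=X^T(XX^T)^{-1}C[C^T(XX^T)^{-1}C]^{-1/2}.
$$
This family extends those of Bai and Saranadasa (1996) and Li, Aue, Paul, Peng and Wang (2020). Its members are rotation-invariant, and their limiting size and power are the same for all error laws with four moments. The best choice of $f$ was left open.

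Robinson and Latimer (2025) found the best $f$ for Hotelling's problem with $\gamma<1$. Feng, Zhou and Wang (2026) studied regularized tests for elliptical data. Li, Pan and Zhou (2026) weakened the moment conditions of Pan and Zhou (2011) for Hotelling's statistic. These results concern given families of statistics. They do not say whether a different kind of test could do better by using the shape of the error law.

There is good reason to expect that it could. If the square root were known, score functions would multiply the local signal by the Fisher information of the errors, which exceeds one for every non-Gaussian law and can be arbitrarily large. In fixed dimension such gains do not require knowledge of the square root (Nordhausen, Oja and Paindaveine, 2009). In high dimension, independent components can still be estimated from a sample of size linear in $p$ (Auddy and Yuan, 2023).

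This paper determines when a gain is possible. Its contributions are as follows.

(a) We define a critical noise level $\sigma_c$ for the error law and bound it explicitly under four moments.

(b) Above $\sigma_c$, we bound the power of every invariant test, including tests that know the error law. The bound does not involve that law.

(c) Below $\sigma_c$, we construct an invariant test that exceeds the bound. The transition therefore occurs exactly at $\sigma_c$.

(d) We show that linear combinations of ridge regularizers approach the bound.

The level $\sigma_c$ is defined through the relative entropy between $Z^TZ$ and a Wishart matrix. Bubeck and Ganguly (2018) obtained entropy bounds for non-Gaussian Gram matrices that are effective when $p\gg N^3$. For proportional dimensions, Barbier, Camilli, Ko and Okajima (2024) conjectured a transition between a universal and a non-universal phase in the related problem of matrix denoising.

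Section 2 states the main results and Section 3 treats attainment of the bound. The proofs for Section 2 are in the Appendix.

## 2 Asymptotic theory

The following conditions are used. Limits are taken as $p\to\infty$ through all integers.

- **C1** (Errors) The entries of $Z$ are distributed as $(\xi+\sigma g)/\sqrt{1+\sigma^2}$, where $\sigma>0$ and $g\sim\mathcal N(0,1)$. The variable $\xi$ is symmetric and independent of $g$, with $\mathbb E\xi^2=1$ and $\mathbb E\xi^4<\infty$.
- **C2** (Dimensions) $k$ and $q$ are fixed, and $\sqrt n\,|p/n-\gamma|\to0$.
- **C3** (Covariance) The eigenvalues of $\Sigma_p$ lie in a fixed compact subset of $(0,\infty)$. Their empirical distribution is within Wasserstein distance $o(n^{-1/2})$ of a law $L^\Sigma$.
- **C4** (Design) $X$ has uniformly bounded entries, and $n^{-1}XX^T$ has a positive definite limit.
- **C5** (Local alternatives) Under the alternative,
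$$
BC=n^{-1/4}p^{-1/2}\,\mathcal R\mathcal V\mathcal S^T .
$$
Here $\mathcal V$ has i.i.d. $\mathcal N(0,1)$ entries, $\mathcal S\ne0$ is a fixed matrix with $q$ rows, and $\mathcal R$ is $p\times p$ with bounded norm. With $R=\Sigma_p^{-1/2}\mathcal R\mathcal R^T\Sigma_p^{-1/2}$, there is a measure $\nu\neq0$ such that $p^{-1}\operatorname{tr}\{R\,u(\Sigma_p)\}\to\int u\,d\nu$ for all continuous $u$.

Condition C5 is the dense prior of Li, Aue and Paul. Put $T_n=C^T(n^{-1}XX^T)^{-1}C$ and $K_n=T_n^{-1/2}\mathcal S\mathcal S^TT_n^{-1/2}$, and let $K=\lim K_n$.

### 2.1 Preliminaries on random matrix theory

When $B=0$, the spectral distribution of $W=n^{-1}Y^TY$ converges to a law $\underline F$. Its Stieltjes transform $m$ solves
$$
z=-\frac1{m(z)}+\gamma\int\frac{t\,dL^\Sigma(t)}{1+tm(z)} .
$$
The law $\underline F$ has an atom $(1-\gamma)_+$ at zero and a density on $(0,\infty)$, where $m$ has continuous boundary values $m(x)$ (Silverstein and Choi, 1995). Define $\psi(0)=0$ and, where the density is positive,
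$$
\psi(x)=\int\frac{d\nu(t)}{|1+tm(x)|^2}.
$$
This is an eigenvector overlap function of the type introduced by Ledoit and Péché (2011). The envelope is governed by
$$
\tau^2=\tfrac12\operatorname{tr}(K^2)\operatorname{Var}_{\underline F}(\psi). \tag{2.1}
$$
For $\Sigma_p=\mathcal R=I_p$, one has $\psi(x)=x/\gamma$ and $\tau^2=\operatorname{tr}(K^2)/(2\gamma)$.

### 2.2 The critical noise level

Let $O$ be Haar distributed, and let $\mathcal K_p(\sigma)$ be the relative entropy of $OZ$ with respect to a standard Gaussian matrix. Equivalently, it is the relative entropy of $Z^TZ$ with respect to the Wishart law. It is nonincreasing in $\sigma$. Define
$$
\sigma_c=\inf\{\sigma>0:\ \mathcal K_p(\sigma)=o(p^2)\}.
$$
Adding a column increases $\mathcal K_p$ by an amount between $0$ and $O(p)$. Hence $\sigma_c$ depends only on $\gamma$ and the law of $\xi$, and it is nonincreasing in $\gamma$.

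**Theorem 2.1.** *Suppose C1–C2 hold, and put $\kappa=(\mathbb E\xi^4+2)/3$.*

*(a) If $\gamma>1$, then $\sigma_c^4\le\kappa/(\gamma-1)$.*

*(b) For every $\gamma$, $\ \sigma_c^2\le81(1+\gamma^{-1/2})^4+4\sqrt{\kappa/\gamma}$.*

*(c) If $\xi$ is not Gaussian, then $\sigma_c\to\infty$ as $\gamma\to0$. If $\xi$ has finite support, then $\sigma_c>0$ for every $\gamma$.*

### 2.3 Asymptotic power under local alternatives

A test $\phi(Y)\in[0,1]$ is *invariant* if $\phi(HY+B_0X)=\phi(Y)$ whenever $H$ is orthogonal and $B_0C=0$. Subject to this, it may depend on $\Sigma_p$, the prior and the error law. A sequence of tests has *asymptotic level* $\alpha\in(0,1)$ if its null rejection probability is at most $\alpha+o(1)$, uniformly in $O$. Write $\Upsilon_p(\phi,O)$ for the power averaged over the prior C5, and $z_\alpha$ for the upper $\alpha$ quantile of $\mathcal N(0,1)$.

**Theorem 2.2.** *Suppose C1–C5 hold and $\sigma>\sigma_c$. For every sequence of invariant tests $\phi_p$ of asymptotic level $\alpha$, and every $\varepsilon>0$,*
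$$
\operatorname{Haar}\big\{O:\ \Upsilon_p(\phi_p,O)>\Phi(-z_\alpha+\tau)+\varepsilon\big\}\longrightarrow0 .
$$

The next result shows that $\sigma_c$ cannot be lowered. In its setting, the power of an invariant test does not depend on $O$.

**Theorem 2.3.** *Suppose C1–C5 hold and $\sigma<\sigma_c$. Consider the one-sample problem $X=(1,\dots,1)$, $C=1$, with $\Sigma_p=\mathcal R=I_p$. There are invariant tests $\phi_p$ of asymptotic level $\alpha$ such that*
$$
\limsup_{p\to\infty}\Upsilon_p(\phi_p,O)>\Phi(-z_\alpha+\tau).
$$

A monotone function has at most countably many intervals of constancy. The transition can therefore also be stated for a fixed error law.

**Corollary 2.1.** *Let $\xi$ be non-Gaussian. For all but countably many $\sigma>0$, there is a critical ratio*
$$
0<\gamma_c\le1+\frac{\mathbb E\xi^4+2}{3\sigma^4}
$$
*such that the conclusion of Theorem 2.2 holds for $\gamma>\gamma_c$, and that of Theorem 2.3 holds for $\gamma<\gamma_c$.*

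**Example 2.1.** Let $\xi=\pm1$. The errors are then a two-component normal mixture whose Fisher information tends to infinity as $\sigma\to0$. As soon as $\gamma>1+\sigma^{-4}$, none of this extra information can be turned into power by an invariant test.

**Remark 2.1.** Suppose $\Sigma_p=P\Lambda P^T$ with $P$ Haar distributed, the symmetric root is used, and $\mathcal R\mathcal R^T$ is a polynomial in $\Sigma_p$. Rotating the data by $P^T$ gives (1.1) with covariance $\Lambda$ and $O=P^T$. Theorem 2.2 thus covers symmetric roots of covariance matrices with generic eigenvectors.

**Remark 2.2.** No closed form for $\sigma_c$ is obtained. The case $\sigma=\sigma_c$, asymmetric errors, and errors without a Gaussian component are not covered. The test of Theorem 2.3 involves a conditional expectation and is not claimed to be efficiently computable.

## 3 Ridge and higher-order regularizers

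Let $f(x)=\sum_jw_j(x-\ell_j)^{-1}$ be a finite sum with real weights and $\ell_j<0$. Put $\Theta(\ell)=-1/\{\ell m(\ell)\}$ and
$$
\delta(\ell,\ell')=\Theta(\ell)\Theta(\ell')\Big[\frac{\ell\Theta(\ell)-\ell'\Theta(\ell')}{\ell-\ell'}-1\Big],\qquad h(\ell)=-\frac1\ell\int\frac{t\,d\nu(t)}{1+tm(\ell)},
$$
with $\delta(\ell,\ell)$ defined by continuity. Let $\Delta_f=2\sum_{i,j}w_iw_j\delta(\ell_i,\ell_j)$ and $h_f=\sum_jw_jh(\ell_j)$.

We use the following consequence of Li, Aue and Paul (2020, Theorems 2.1 and 2.3, Lemmas 2.1 and 2.2). There are statistics $\widehat\Omega_f$ and $\widehat\Delta_f$, computed from the spectrum of $\widehat\Sigma_p$, such that $\widehat\Delta_f\to\Delta_f$ in probability and, if $\Delta_f>0$,
$$
\sqrt n\{M(f)-\widehat\Omega_fI_q\}\Longrightarrow\Delta_f^{1/2}\mathbf W+h_fK \tag{3.1}
$$
under C5. This holds for every sequence of square roots. The matrix $\mathbf W$ is GOE with unit diagonal variance, and under $H_0$ the term $h_fK$ is absent. Consider the weighted Lawley–Hotelling test that rejects when
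$$
\sqrt n\operatorname{tr}\big[K_n\{M(f)-\widehat\Omega_fI_q\}\big]>z_\alpha\{\widehat\Delta_f\operatorname{tr}(K_n^2)\}^{1/2}. \tag{3.2}
$$

**Theorem 3.1.** *Under C1–C5, the supremum of the limiting power of (3.2) over such $f$ is $\Phi(-z_\alpha+\tau)$. Hence spectral shrinkage approaches the envelope of all invariant tests when $\sigma>\sigma_c$. In the setting of Theorem 2.3, it falls strictly short of that envelope.*

*Proof.* Let $\varphi_\ell(x)=\{\ell m(\ell)^2(x-\ell)\}^{-1}$. Direct calculation gives $\delta(\ell,\ell')=\operatorname{Cov}_{\underline F}(\varphi_\ell,\varphi_{\ell'})$. Identity (A.9) gives $h(\ell)=\operatorname{Cov}_{\underline F}(\varphi_\ell,\psi)$. By (3.1), with $\varphi=\sum_jw_j\varphi_{\ell_j}$, the limiting power is
$$
\Phi\big(-z_\alpha+\tau\operatorname{Corr}_{\underline F}(\varphi,\psi)\big).
$$
The functions $\varphi_\ell$ span a dense subspace of $L^2(\underline F)$, because a finite signed measure on $[0,\infty)$ is determined by its Stieltjes transform on the negative axis. The correlation can therefore be made arbitrarily close to one. ∎

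## References

Auddy, A. and Yuan, M. (2023). Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. *Statist. Sinica* 6.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Barbier, J., Camilli, F., Ko, J. and Okajima, K. (2024). On the phase diagram of extensive-rank symmetric matrix denoising beyond rotational invariance. arXiv:2411.01974.

Bubeck, S. and Ganguly, S. (2018). Entropic CLT and phase transition in high-dimensional Wishart matrices. *Int. Math. Res. Not.*

de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probab. Theory Related Fields* 75.

Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.* 14.

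El Alaoui, A. and Montanari, A. (2022). An information-theoretic view of stochastic localization. *IEEE Trans. Inform. Theory* 68.

Feng, L., Zhou, L. and Wang, X. (2026). Elliptical regularized Hotelling testing for high dimensional data. arXiv:2606.25942.

Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* 151.

Li, H., Aue, A. and Paul, D. (2020). High-dimensional general linear hypothesis tests via non-linear spectral shrinkage. *Bernoulli* 26. Numbering follows arXiv:1810.02043.

Li, H., Aue, A., Paul, D., Peng, J. and Wang, P. (2020). An adaptable generalization of Hotelling's $T^2$ test in high dimension. *Ann. Statist.* 48.

Li, Y., Pan, G. and Zhou, W. (2026). When is Hotelling's $T^2$ asymptotically $F$-distributed? arXiv:2610.12903.

Nordhausen, K., Oja, H. and Paindaveine, D. (2009). Signed-rank tests for location in the symmetric independent component model. *J. Multivariate Anal.* 100.

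Pan, G. and Zhou, W. (2011). Central limit theorem for Hotelling's $T^2$ statistic under large dimension. *Ann. Appl. Probab.* 21.

Perry, A., Wein, A., Bandeira, A. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46.

Robinson, B. and Latimer, V. (2025). Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions. arXiv:2502.02006.

Seginer, Y. (2000). The expected norm of random matrices. *Combin. Probab. Comput.* 9.

Silverstein, J. and Choi, S. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* 54.

Szarek, S. (1998). Metric entropy of homogeneous spaces. *Banach Center Publ.* 43.

Yin, Y., Bai, Z. and Krishnaiah, P. (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probab. Theory Related Fields* 78.

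## Appendix: Proofs

### A.1 Notation and tools

The operator norm is $\|\cdot\|$, and the subscript $F$ marks the Frobenius norm and inner product. For $N\times N$ matrices, put $\langle F,F'\rangle=N^{-1}\operatorname{tr}(F^TF')$ and $|F|^2=\langle F,F\rangle$. In inequalities, $C$ is a generic constant.

Let $\Xi$ have i.i.d. entries distributed as $\xi$. Let $G$ be a standard Gaussian $p\times N$ matrix independent of $(O,\Xi)$, and denote its law by $\mathbb G$. With $v=1+\sigma^2$, set
$$
A=O\Xi,\qquad E=(A+\sigma G)/\sqrt v,\qquad D=(\sigma A-G)/\sqrt v .
$$
Then $E$ has the law of $OZ$. Its density $L_\sigma$ with respect to $\mathbb G$ is proportional to the mixture over $A$ of $\exp\{\|y\|_F^2/2-\|\sqrt v\,y-A\|_F^2/(2\sigma^2)\}$. Let $\partial_j$ be the gradient in the $j$th column $y_j$. Differentiation gives
$$
\nabla\log L_\sigma(E)=\frac{\mathbb E[D\mid E]}{\sigma},\qquad
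\Big(\frac{\partial_j^TR\,\partial_lL_\sigma}{L_\sigma}(E)\Big)_{j,l}=\frac{\mathbb E[D^TRD-(\operatorname{tr}R)I\mid E]}{\sigma^2}. \tag{A.1}
$$
For $\sigma_0<\sigma$ we have $L_\sigma=P_tL_{\sigma_0}$, where $P_t$ is the Ornstein–Uhlenbeck semigroup and $e^{-2t}=(1+\sigma_0^2)/(1+\sigma^2)$.

We use the following standard facts. For (T2) and (T3), see Bakry, Gentil and Ledoux (2014).

**(T1)** $\|\Xi\|/\sqrt p\to1+\gamma^{-1/2}$ in probability, and $\mathbb E\|\Xi\|^4=O(p^2)$ (Yin, Bai and Krishnaiah, 1988; Seginer, 2000). The same holds for $G$.

**(T2)** For a density $L$ with respect to $\mathbb G$, let $\mathcal K(L)$ be its relative entropy and $\mathcal J(L)=\int\|\nabla\log L\|_F^2L\,d\mathbb G$. Then $\mathcal K\le\mathcal J/2$ and $\mathcal J(P_tL)\le\mathcal K(L)/t$. Moreover, $L\,d\mathbb G$ can be coupled with $\mathbb G$ at mean squared Frobenius distance at most $2\mathcal K(L)$.

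**(T3)** Consider a measure on a product of groups $SO(r_i)$, with the Frobenius metric, whose log-density has Hessian at most $b$. Suppose $a=\min_i(r_i-2)/4-b>0$. Then relative entropy with respect to this measure is at most $1/(2a)$ times relative Fisher information. Every 1-Lipschitz function is sub-Gaussian with variance proxy $1/a$.

**(T4)** Take finitely many quadratic forms in independent random signs. If their matrices have zero diagonal, bounded Frobenius norm and operator norm tending to zero, then they are asymptotically jointly normal with their own covariances (de Jong, 1987).

Since $\|D\|_F^2/p^2$ is uniformly integrable, (A.1) and (T2) show that, for Haar distributed $O$,
$$
\|\mathbb E[D\mid E]\|_F=o_P(p)\quad\Longrightarrow\quad\mathcal K_p(\sigma)=o(p^2). \tag{A.2}
$$

### A.2 Proof of Theorem 2.1

Here $O$ is Haar distributed. For (a) and (b), we reveal information about all but $r\le2$ rows of $\Xi$. What remains is a spiked model, to which we apply a conditioned second moment calculation, in the spirit of Perry et al. (2018).

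Write $A=U\Xi_1+A_2$, where $U$ holds the first $r$ columns of $O$ and $\Xi_1$ the first $r$ rows of $\Xi$. Let $\Xi_2$ be $\Xi$ with those rows set to zero. Split the noise as $\sigma G=\sigma_1G_1+sG_2$, with $G_1,G_2$ independent standard Gaussian matrices and $\sigma^2=\sigma_1^2+s^2$. Put $Y_1=U\Xi_1+sG_2$.

*The revealed information $\mathcal F$.* For (a), take $r=1$, $\sigma_1=0$ and $\mathcal F=A_2$. Given $\mathcal F$, the vector $U$ is uniform on a sphere in a subspace of dimension at least $p-N$.

For (b), take $r=2$, $\sigma_1=9(1+\gamma^{-1/2})^2$ and $\mathcal F=(\Xi_2,\,A_2+\sigma_1G_1)$. Given $\mathcal F$, the density of $O$ is proportional to $\exp\operatorname{tr}(O^TM)$, where $M=(A_2+\sigma_1G_1)\Xi_2^T/\sigma_1^2$. By (T1), $\|M\|\le10p/81$ with probability tending to one. On that event, (T3) applies on each component of $O(p)$ with $a\ge p/8$. On each component $U$ has mean zero, because changing the sign of both its columns preserves the component and the density.

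Let $U'$ be an independent copy of $U$ given $\mathcal F$, and put $t=U^TU'$ and $\tilde t=\sqrt N\,t$. In both cases, on an $\mathcal F$-measurable event of probability tending to one,
$$
\mathbb E[e^{\langle\theta,\tilde t\rangle_F}\mid\mathcal F]\le e^{(\vartheta+o(1))\|\theta\|_F^2/2}, \tag{A.3}
$$
with $\vartheta=1/(\gamma-1)$ in (a) and $\vartheta=8/\gamma$ in (b). By (A.2), it suffices to prove $\|\mathbb E[D\mid E]\|_F=o_P(p)$ whenever $s^4>r\kappa\vartheta$.

*Truncation.* Let $\mathcal G$ be the intersection of the event just described with two further events. The first is $\|\Xi_1\Xi_1^T/N-I\|\le\epsilon_p$. The second is that the average fourth power of the column norms of $\Xi_1$ is at most its mean, $3r\kappa-2$, plus $\epsilon_p$. If $\epsilon_p\to0$ slowly, then $\mathbb P(\mathcal G)\to1$.

Let $\Xi_1'$ be an independent copy of $\Xi_1$, with corresponding event $\mathcal G'$. Put $c=\Xi_1\Xi_1'^T$ and $\tilde c=c/\sqrt N$. The variable $\langle\theta,c\rangle_F$ is a sum of $N$ independent centered terms, each of variance $\|\theta\|_F^2$. On $\mathcal G\cap\mathcal G'$, their squares sum to at most $N\|\theta\|_F^2(3r\kappa-2+\epsilon_p)$, by Cauchy–Schwarz. The inequality $e^{x-x^2/6}\le1+x+x^2/3$ (Delyon, 2009) therefore gives
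$$
\mathbb E[e^{\langle\theta,\tilde c\rangle_F}\mathbf 1_{\mathcal G\cap\mathcal G'}]\le e^{(r\kappa+o(1))\|\theta\|_F^2/2}. \tag{A.4}
$$

*The second moment.* Let $e=s\Xi_1-U^TG_2=s\Xi_1-(U^TY_1-\Xi_1)/s$. We claim that
$$
\mathbb E\big\|\mathbb E[Ue\,\mathbf 1_{\mathcal G}\mid\mathcal F,Y_1]\big\|_F\to0. \tag{A.5}
$$
Change measure to $Y_1=sG_2$ and apply Cauchy–Schwarz. The square of the left side is bounded by the expectation of $\langle Ue,U'e'\rangle_F\mathbf 1_{\mathcal G\cap\mathcal G'}$, weighted by the product of the two likelihood ratios.

This product has mean $e^{\langle t,c\rangle_F/s^2}$, and it shifts the mean of $Y_1$ to $U\Xi_1+U'\Xi_1'$. Under the shifted law,
$$
\mathbb E[ee'^T]=s^2c-\Xi_1\Xi_1^Tt-t\,\Xi_1'\Xi_1'^T+s^{-2}tc^Tt+Nt .
$$
Since $\langle Ue,U'e'\rangle_F=\langle t,ee'^T\rangle_F$, the bound equals
$$
\mathbb E\Big[\mathbf 1_{\mathcal G\cap\mathcal G'}\,e^{\langle\tilde t,\tilde c\rangle_F/s^2}\Big\{s^2\langle\tilde t,\tilde c\rangle_F-\|\tilde t\|_F^2+o(1)\big(\|\tilde t\|_F^2+\|\tilde t\|_F^3\|\tilde c\|_F\big)\Big\}\Big].
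$$
The integrand is uniformly integrable by (A.3), (A.4) and $s^4>r\kappa\vartheta$. The matrix $\tilde c$ is independent of $\tilde t$ and converges in law to a standard Gaussian matrix. For Gaussian $\tilde c$, the first two terms cancel in expectation for each fixed $\tilde t$. This proves (A.5).

*Conclusion.* Let $\widehat D=\mathbb E[D\mid E]$. We have $\mathbb E[G_2\mid A,G]=(s/\sigma)G$, and the $p$ pairs formed by a column of $O$ and the matching row of $\Xi$ are exchangeable given $E$. Hence
$$
\frac{s\sqrt v}{\sigma}\widehat D=\mathbb E[sA-G_2\mid E]=\frac pr\,\mathbb E[Ue\mid E].
$$
Fix $b$ and put $\widehat D_b=\widehat D\,\mathbf 1\{\|\widehat D\|\le b\sqrt p\}$. Then $\mathbb E\|\widehat D_b\|_F^2\le Cp\,|\mathbb E\langle\widehat D_b,Ue\rangle_F|$.

The part of this expectation on $\mathcal G$ is $o(p)$ by (A.5), because $E$ is a function of $(\mathcal F,Y_1)$. The part off $\mathcal G$ is at most $C\sqrt p\,\mathbb E[\|e\|_F\mathbf 1_{\mathcal G^c}]=o(p)$. As $\|\widehat D\|=O_P(\sqrt p)$, we obtain $\|\widehat D\|_F=o_P(p)$. This proves (a) and (b).

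*Part (c).* Let $d>0$ be the relative entropy of one entry of $Z$ with respect to $\mathcal N(0,1)$. Then $\mathcal K_p(\sigma)=Npd-I(O;E)$, where $I$ denotes mutual information. Quantize $O$ to an $\epsilon$-net in operator norm, and apply the capacity bound for the Gaussian channel given $\Xi$ and the net point. This yields
$$
I(O;E)\le p^2\log(3/\epsilon)+Np\epsilon^2/(2\sigma^2).
$$
With $\epsilon^2=\min(1,\sigma^2d)$, we get $\liminf\mathcal K_p(\sigma)/p^2>0$ for all small $\gamma$.

Now let $\xi$ have finite support, so that $\Xi$ has entropy $O(p^2)$. We have $\mathcal K_p(\sigma)=\frac{Np}2\log(1+\sigma^{-2})-I(A;E)$. Given $\Xi$, the matrix $A$ is determined by an orthonormal $r_0$-frame in $\mathbb R^p$, where $r_0=\min(p,N)$. For $\sigma<1$, such frames have a $\sigma$-net in operator norm of size $(C/\sigma)^{pr_0-r_0(r_0+1)/2}$ (Szarek, 1998). The same argument gives $\mathcal K_p(\sigma)\ge\frac12r_0^2\log(1/\sigma)-Cp^2$, and so $\sigma_c>0$. ∎

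### A.3 The likelihood ratio

For invariant tests we may subtract the nuisance part of $B$ and assume $BX=BXQ_nQ_n^T$. Such tests are functions of $W$.

The alternative can then be represented as a change in the law of $G$ alone. It changes the covariance of $\operatorname{vec}(GQ_n)$ from $I$ to $I+(v\sqrt n/\sigma^2p)K_n\otimes R$. Let $\mathcal L$ be the likelihood ratio of this change, and put
$$
H=\frac v{\sigma^2p}\{G^TRG-(\operatorname{tr}R)I\},\qquad H^0=\frac1p\{E^TRE-(\operatorname{tr}R)I\}.
$$
Let $\Pi=Q_nK_nQ_n^T$. By C4, its entries are $O(1/N)$. For symmetric matrices define
$$
S(F)=\frac{\sqrt n}2\sum_{j\ne l}\Pi_{jl}F_{jl},\qquad[F,F']=\frac n2\sum_{j\ne l}\Pi_{jl}^2F_{jl}F'_{jl}.
$$
Note that $[F,F]\le C|F|^2$.

Suppose $F$ has norm $O_P(1)$, is orthogonally invariant in law, and its spectral distribution has variance tending to $s_0^2$. Concentration on $O(N)$ then gives
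$$
[F,F]\to\tfrac12\operatorname{tr}(K^2)s_0^2\quad\text{in probability}. \tag{A.6}
$$
Pass to a subsequence along which $p^{-1}\operatorname{tr}R^2$ converges, so that $[H,H]\to\tau_1^2$ for some constant $\tau_1$. Expand the Gaussian log-likelihood ratio. The diagonal of $H$ contributes a term of variance $O(1/p)$, and therefore
$$
\log\mathcal L=S(H)-\tau_1^2/2+o_P(1). \tag{A.7}
$$
Also $S(H)\Rightarrow\mathcal N(0,\tau_1^2)$, so $\mathcal L$ is uniformly integrable.

Under the null, the law of $(A,G)$ is unchanged when columns change sign. All matrices $F$ to which $S$ is applied below are then conjugated by the corresponding diagonal sign matrix. Given the orbit under sign changes, $S(F)$ is a quadratic form in independent signs, with covariances $[F,F']$. Its matrix has operator norm at most $CN^{-1/2}\|F\|$. Thus (T4) applies whenever $\|F\|=O_P(1)$.

### A.4 Proof of Theorem 2.2

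Suppose the theorem fails. Along a subsequence, there are sets of matrices $O$, with Haar measure bounded below, on which the power exceeds the bound by $\varepsilon$. Let $O$ follow Haar measure conditioned on such a set. It suffices to bound the average power.

Fix $\sigma_c<\sigma_0<\sigma_1<\sigma$. Conditioning on an event of probability $\pi$ changes a relative entropy $\mathcal K$ to at most $(\mathcal K+\log2)/\pi$. The relative entropy at level $\sigma_0$ therefore remains $o(p^2)$.

Call an $N\times N$ matrix $H'$ *unpredictable from* $\omega$ if $\langle F,H'\rangle\to0$ in probability, uniformly over functions $F$ of $\omega$ with $|F|\le1$. We show that, apart from a spectral function of $W$, the matrix $H$ is unpredictable from $W$.

**Step 1: Side information.** We use the pinning device in the form given by El Alaoui and Montanari (2022). Let
$$
V=N^{-1/2}\big(A/\sqrt p,\ A^TRA/p\big),\qquad\zeta=\sqrt\lambda\,V+\text{independent standard Gaussian noise}.
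$$
By (T1), the vector $V$ satisfies $\mathbb E\|V\|^2\le C$. The derivative in $\lambda$ of $\mathbb E\operatorname{tr}\operatorname{Cov}(V\mid E,\zeta)$ is $-\mathbb E\|\operatorname{Cov}(V\mid E,\zeta)\|_F^2$. Hence some $\lambda\le p$ satisfies
$$
\mathbb E\|\operatorname{Cov}(V\mid E,\zeta)\|_F^2\le C/p. \tag{A.8}
$$
Give $\zeta$ to the statistician. This can only increase the attainable power, and (A.7) and the sign symmetry are unaffected.

From now on, $L_\sigma$ is the conditional density of $E$ given $\zeta$, and (A.1) holds conditionally. Since $I(V;\zeta)\le Cp$, we have $\mathbb E\mathcal K(L_{\sigma_0})=o(p^2)$. By (T2), both $\mathbb E\mathcal J(L_{\sigma_1})$ and $\mathbb E\mathcal J(L_\sigma)$ are $o(p^2)$.

**Step 2: $H-H^0$ is unpredictable from $(E,\zeta)$.** Write $\Gamma=\nabla\log L_\sigma(E)$. Since $\sqrt v\,G=\sigma E-D$, (A.1) gives
$$
\mathbb E[H-H^0\mid E,\zeta]=-\frac{E^TR\Gamma+\Gamma^TRE}p+\frac1p\Big(\frac{\partial_j^TR\,\partial_lL_\sigma}{L_\sigma}(E)\Big)_{j,l}.
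$$
The first term is $o_P(1)$ in the norm $|\cdot|$, because $\|E\|=O_P(\sqrt p)$ and $\|\Gamma\|_F=o_P(p)$.

For the second term, write $L_\sigma=P_tL_{\sigma_1}$ and $y'=e^{-t}y+\sqrt{1-e^{-2t}}\,G'$, with $G'\sim\mathbb G$. Gaussian integration by parts gives
$$
(\partial_j^TR\,\partial_lL_\sigma(y))_{j,l}=c_t\,\mathbb E_{G'}[\nabla L_{\sigma_1}(y')^TRG']
$$
for a constant $c_t$. When $y\sim\mathbb G$, the matrix $G'$ is a fixed linear combination of $y'$ and an independent Gaussian matrix. By Cauchy–Schwarz and (T1),
$$
\mathbb E\int\|(\partial_j^TR\,\partial_lL_\sigma)_{j,l}\|_F\,d\mathbb G\le C\sqrt p\,\{\mathbb E\mathcal J(L_{\sigma_1})\}^{1/2}=o(p^{3/2}).
$$
So the conditional mean of $H-H^0$ is $o_P(1)$ in the norm $|\cdot|$.

It remains to control the fluctuations. Substitute $G=(\sqrt v\,E-A)/\sigma$. Given $(E,\zeta)$, the variable $\langle F,H\rangle$ is then an affine function of $V$, whose coefficient vector has norm at most $C(1+\|E\|/\sqrt p)$. Its conditional variance is $o_P(1)$ by (A.8).

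**Step 3: The spectral part of $H^0$.** Put $\bar H=E^TRE/p$, $\widetilde R=\Sigma_p^{-1/2}R\Sigma_p^{-1/2}$ and $\widetilde\Sigma=YY^T/n$, where $Y=\Sigma_p^{1/2}E$. Then
$$
N^{-1}\operatorname{tr}\{\bar H(W-z)^{-1}\}=\frac n{Np}\operatorname{tr}\{\widetilde R\,\widetilde\Sigma(\widetilde\Sigma-z)^{-1}\}.
$$
In normalized traces against bounded matrices, $(\widetilde\Sigma-z)^{-1}$ has the deterministic equivalent $-z^{-1}(I+m(z)\Sigma_p)^{-1}$ (Li, Aue and Paul, 2020, Section 2.1). The right side therefore converges to $\int m(1+tm)^{-1}d\nu$.

The left side is the Stieltjes transform of a measure dominated by $\|\bar H\|$ times the spectral distribution of $W$. The limit measure thus has a bounded density with respect to $\underline F$. Stieltjes inversion identifies this density as $\psi$ on $(0,\infty)$. At zero it vanishes: $\bar H$ is zero on the kernel of $W$, and for $\gamma<1$ the other eigenvalues stay away from zero. Hence
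$$
\int\frac{\psi(x)\,d\underline F(x)}{x-z}=\int\frac{m(z)\,d\nu(t)}{1+tm(z)},\qquad\int\psi\,d\underline F=\nu(\mathbb R). \tag{A.9}
$$

**Step 4: The rest of $H^0$ is unpredictable from $(W,\zeta)$.** Take the thin singular value decomposition $Y=\sqrt n\,U\Lambda^{1/2}V_0^T$, with $V_0$ chosen as a function of $W$. Then
$$
\bar H=(n/p)\,V_0\Lambda^{1/2}U^T\widetilde RU\Lambda^{1/2}V_0^T .
$$
Given $(W,\zeta)$, the density of $U$ with respect to the uniform law on frames is proportional to
$$
\exp\{-\tfrac n2\operatorname{tr}(M\Lambda)\}\,L_\sigma\big(\sqrt n\,\Sigma_p^{-1/2}U\Lambda^{1/2}V_0^T\big),\qquad M=U^T\Sigma_p^{-1}U .
$$

Fix an integer $b$ such that $\|W\|\le b$ with probability tending to one, and work on that event. Fix $\delta>0$, and partition $(0,b]$ into cells of length $\eta=2^{-j}$. Let $n_I$ be the number of eigenvalues in the cell $I$. Call $I$ heavy if $n_I\ge\delta\eta N$. The other cells contain at most $b\delta N$ eigenvalues in total.

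The group $\prod_{I\text{ heavy}}SO(n_I)$ acts on $U$ from the right, by rotating the columns within each heavy cell. Condition also on the orbit of $U$, and let $\mathcal I$ be the Fisher information of the resulting law on the group, relative to Haar measure. Differentiating the density gives
$$
\mathbb E\mathcal I\le CN^3\eta^2a_p(\eta)+CN\,\mathbb E\mathcal J(L_\sigma),\qquad
a_p(\eta)=\mathbb E\,\frac1N\sum_{|\lambda_i-\lambda_l|\le\eta}\frac{(\lambda_i-\lambda_l)^2}{\eta^2}M_{il}^2 .
$$
Summing a geometric series shows that $\sum_ja_p(2^{-j})\le\frac43\|\Sigma_p^{-1}\|^2$. For any $j_0$, we may therefore choose $j\in[j_0,2j_0]$, depending on $p$, with $a_p(2^{-j})\le C/j_0$.

Let $F$ be a function of $(W,\zeta)$ with $|F|\le1$. On the group, $u=\langle F,\bar H\rangle$ is $CN^{-1/2}$-Lipschitz. Let $\bar u$ be its Haar average. Apply (T3) with $a\ge\delta\eta N/5$, together with the variational formula for relative entropy. This gives
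$$
\mathbb E|u-\bar u|\le CN^{-1/2}\big\{(\mathbb E\mathcal I)^{1/2}/a+a^{-1/2}\big\}\le\frac C{\delta\sqrt{j_0}}+o(1).
$$

Haar averaging removes the blocks of $U^T\widetilde RU$ between distinct heavy cells, and it makes each heavy diagonal block scalar. The average of $\bar H$ is consequently within $C(\sqrt\delta+\eta)$, in the norm $|\cdot|$, of
$$
\sum_{I\text{ heavy}}n_I^{-1}\operatorname{tr}(P_I\bar H)\,P_I ,
$$
where $P_I$ is the spectral projection of $W$ on $I$. By Step 3, the coefficients converge to the $\underline F$-averages of $\psi$ over the cells. As $\eta\to0$, the corresponding step functions converge to $\psi$ in $L^2(\underline F)$.

Choose uniformly bounded Lipschitz functions $\psi_i\to\psi$ in $L^2(\underline F)$. Let $p\to\infty$, then $j_0\to\infty$, then $\delta\to0$. We obtain
$$
\limsup_p\ \sup_F\ \mathbb E\min\{1,|\langle F,\bar H-\psi_i(W)\rangle|\}\le\|\psi-\psi_i\|_{L^2(\underline F)} .
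$$
Let $i=i(p)\to\infty$ slowly, and put $H^*=\psi_{i(p)}(W)-p^{-1}(\operatorname{tr}R)I$. Together with Step 2, this shows that $H'=H-H^*$ is unpredictable from $\omega=(W,\zeta)$.

By (T2), $E$ can be coupled with a Gaussian matrix at Frobenius distance $o_P(p)$. For fixed $i$, this changes $\psi_i(W)$ by $o_P(1)$ in the norm $|\cdot|$. In the Gaussian case $W$ is orthogonally invariant in law. So (A.6) gives $[H^*,H^*]\to\tau^2$, provided $i(p)$ grows slowly enough.

**Step 5: The observable likelihood ratio.** Let $H''$ be an independent copy of $H'$ given $\omega$. Unpredictability gives $[H',H^*]\to0$. Applied conditionally on the randomness that generates $H''$, it also gives $[H',H'']\to0$. It follows that $[H',H']\to\tau_1^2-\tau^2$.

By (T4), the variables $S(H^*)$, $S(H')$ and $S(H'')$ converge jointly to independent centered normal variables. Their variances are $\tau^2$, $\tau_1^2-\tau^2$ and $\tau_1^2-\tau^2$.

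For a bounded continuous function $w$, let $\bar w(x)$ be the mean of $w(x,\cdot)$ under $\mathcal N(0,\tau_1^2-\tau^2)$. Expanding the square by means of the two copies yields
$$
\mathbb E\big(\mathbb E[w(S(H^*),S(H'))\mid\omega]-\bar w(S(H^*))\big)^2\to0 .
$$
Apply this to truncations of $w(x,y)=e^{x+y-\tau_1^2/2}$. By (A.7) and uniform integrability,
$$
\mathbb E[\mathcal L\mid\omega]=\exp\{S(H^*)-\tau^2/2\}+o_P(1),\qquad S(H^*)\Rightarrow\mathcal N(0,\tau^2).
$$
The left side is the likelihood ratio of $\omega$. The Neyman–Pearson lemma bounds the limiting power by $\Phi(-z_\alpha+\tau)$, which is a contradiction. ∎

### A.5 Proof of Theorem 2.3

We may take $O$ Haar distributed, and now $R=I$. Put $H'=H-H^0$ and $\widehat H=\mathbb E[H'\mid E]$. By invariance, $\widehat H$ is a function of $W$.

The variables $|H|^2$ and $|H^0|^2$ converge to constants, both in probability and in mean. Hence $|H'|^2$ and $|\widehat H|^2$ are uniformly integrable, and both are bounded by a constant with probability tending to one. The diagonals of all these matrices are negligible in the norm $|\cdot|$. For such matrices, $[F,F']=\frac12K^2\langle F,F'\rangle+o_P(1)$, where $K$ is now a scalar.

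We use a coupling twice. The law of any statistic that is invariant under simultaneous left and right rotations of $(A,G)$ depends on $A$ only through its singular values. For such statistics, the Marčenko–Pastur theorem allows us to assume
$$
\mathbb E\|A-A^\circ\|_F^2=o(p^2), \tag{A.10}
$$
where $A^\circ$ is standard Gaussian and $(A,A^\circ)$ is independent of $G$. The matrices $E^\circ$ and $D^\circ$ built from $A^\circ$ are independent and standard Gaussian. In particular, $[H^0,H^0]\to\tau^2$ and $[H^0,H']\to0$.

**Step 1: If $\limsup\mathbb E|\widehat H|^2>0$, the bound can be exceeded.** Let $F_\epsilon=H^0+\epsilon\widehat H$, and reject when $S(F_\epsilon)>z_\alpha[F_\epsilon,F_\epsilon]^{1/2}$. This test is invariant, and for small $\epsilon$ it has asymptotic level $\alpha$ by (T4). By (T4) and (A.7), its power is
$$
\mathbb E\,\Phi\Big(-z_\alpha+\frac{[F_\epsilon,H]}{[F_\epsilon,F_\epsilon]^{1/2}}\Big)+o(1).
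$$
The ratio equals $\tau+\epsilon[\widehat H,H']/\tau+O(\epsilon^2)+o_P(1)$, where the $O(\epsilon^2)$ term has a deterministic bound. Since $\mathbb E\langle\widehat H,H'\rangle=\mathbb E|\widehat H|^2$, the power is
$$
\Phi(-z_\alpha+\tau)+\epsilon\,\Phi'(-z_\alpha+\tau)\frac{K^2}{2\tau}\,\mathbb E|\widehat H|^2+O(\epsilon^2)+o(1).
$$
A small fixed $\epsilon>0$ gives the conclusion of the theorem.

It remains to show that $\mathbb E|\widehat H|^2\to0$ forces $\sigma_c\le\sigma$. Assume this convergence from now on.

**Step 2: Approximate invariance under rotations of the sample.** Define the operators
$$
\mathcal D_{jl}=\partial_j^T\partial_l-(y_j^Ty_l-p\,\mathbf 1_{j=l}),\qquad\mathcal O_{jl}=y_j^T\partial_l-y_l^T\partial_j .
$$
They satisfy the commutation relations of the oscillator representation. The one we need follows by direct differentiation:
$$
\sum_i(\mathcal D_{ji}\mathcal D_{il}-\mathcal D_{il}\mathcal D_{ji})=(N+2)\,\mathcal O_{jl}. \tag{A.11}
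$$
For smooth $u$ whose derivatives grow at most quadratically, integration by parts in $G$ gives
$$
\mathbb E\,\mathcal D_{jl}u(E)=p\,\mathbb E[\widehat H_{jl}\,u(E)].
$$

Fix $\sigma'>\sigma$, so that $L_{\sigma'}=P_tL_\sigma$ for some $t>0$. Let $F^0(y)$ be a measurable antisymmetric $N\times N$ matrix with $\|F^0\|_F\le1$. Put $F=P_tF^0$ and $\widetilde F_{ji}=\sum_l\mathcal D_{il}F_{jl}$. With $y'$ and $G'$ as in Step 2 of Section A.4,
$$
\widetilde F(y)=c_t'\,\mathbb E_{G'}[F^0(y')(G'^TG'-pI)]-F(y)(y^Ty-pI)
$$
for a constant $c_t'$. By (T1), $\mathbb E\|\widetilde F(E)\|_F^2\le Cp^2$. Now (A.11) and antisymmetry give
$$
\sum_{j,l}\mathbb E\,\mathcal O_{jl}F_{jl}(E)=\frac{2p}{N+2}\,\mathbb E\langle\widehat H,\widetilde F(E)\rangle_F=o(p^{3/2}),
$$
uniformly in $F^0$.

The operators $\mathcal O_{jl}$ commute with $P_t$ and are antisymmetric in $L^2(\mathbb G)$. The left side therefore equals $-\int\sum_{j,l}F^0_{jl}\,\mathcal O_{jl}L_{\sigma'}\,d\mathbb G$. From here on, let $E$ and $D$ refer to the noise level $\sigma'$, and put $\widehat D=\mathbb E[D\mid E]$. Optimizing over $F^0$ and using (A.1), we find
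$$
\mathbb E\|E^T\widehat D-\widehat D^TE\|_F=o(p^{3/2}). \tag{A.12}
$$
Moreover, $E\widehat D^T=\widehat DE^T$, because $L_{\sigma'}$ is invariant under left rotations.

**Step 3: The entropy is small.** We use the time-averaging argument familiar from quantum ergodicity. For a $p\times N$ matrix $M$, let
$$
M^\sharp=\begin{pmatrix}0&M\\M^T&0\end{pmatrix},\qquad
\mathcal A_T(M^\sharp)=\frac1{2T}\int_{-T}^Te^{\mathrm isE^\sharp/\sqrt p}\,M^\sharp\,e^{-\mathrm isE^\sharp/\sqrt p}\,ds .
$$
By Step 2, the commutator of $E^\sharp/\sqrt p$ and $\widehat D^\sharp$ has expected Frobenius norm $o(p)$. For fixed $T$, Jensen's inequality then gives
$$
\mathbb E\|\widehat D^\sharp\|_F\le\mathbb E\|\mathcal A_T(\widehat D^\sharp)\|_F+o(p)\le\mathbb E\|\mathcal A_T(D^\sharp)\|_F+o(p).
$$

The last norm is a rotation-invariant statistic of $(A,G)$, so (A.10) applies. Replacing $(E,D)$ by $(E^\circ,D^\circ)$ changes it by at most
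$$
C\|D-D^\circ\|_F+CTp^{-1/2}\|E-E^\circ\|_F\,\|D^\circ\|,
$$
which has mean $o(p)$.

In the Gaussian case, work in an eigenbasis of $(E^\circ)^\sharp/\sqrt p$, with eigenvalues $e_a$. The entries of $(D^\circ)^\sharp$ have bounded variance, and they vanish when both basis vectors lie in the kernel. With $\operatorname{sinc}x=\sin(x)/x$,
$$
\mathbb E\|\mathcal A_T((D^\circ)^\sharp)\|_F^2\le C\,\mathbb E\sum_{(e_a,e_b)\ne(0,0)}\operatorname{sinc}^2\{T(e_a-e_b)\}.
$$
The nonzero eigenvalues have an atomless limiting distribution. After division by $p^2$, the right side therefore tends to zero as $p\to\infty$ and then $T\to\infty$.

Thus $\mathbb E\|\widehat D\|_F=o(p)$, and (A.2) gives $\mathcal K_p(\sigma')=o(p^2)$. Since $\sigma'>\sigma$ was arbitrary, $\sigma_c\le\sigma$. This contradicts $\sigma<\sigma_c$, so the hypothesis of Step 1 holds. ∎
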